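# A Short Proof of a Noncoercive Existence Theorem for Weak Efficient Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the Gutiérrez–López existence theorem for weak efficient solutions of noncoercive nonconvex vector optimization problems. As in that theorem, the ordering cone is convex, proper and solid, the unit ball of the decision space is sequentially compact in a vector topology, and the objective function is proper, has sequentially closed colevel sets and satisfies an asymptotic condition. A solution is obtained as a limit of points of least norm in nested colevel sets, following an idea of Bertsekas and Tseng. No regularization, scalarization function or coercive existence theorem is used. The hypothesis that the objective has coercive regularizations is dropped, and for existence only the colevel sets along one interior direction of the cone need to be sequentially closed.

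**Keywords** Vector optimization · Weak efficient solution · Noncoercive problem · Colevel set · Point of least norm

**Mathematics Subject Classification** 49J27 · 90C26 · 90C29

## 1 Introduction

The purpose of this note is to prove the main result of Gutiérrez and López [1, Theorem 5.3] directly from the definitions. That result provides weak efficient solutions of vector optimization problems in possibly infinite dimensional spaces. It requires neither convexity nor coercivity of the objective. Instead, an asymptotic condition allows distant points to be moved closer to the origin without worsening their values.

In scalar optimization, conditions of this kind go back to Baiocchi, Buttazzo, Gastaldi and Tomarelli [2], and were developed by Auslender [3], Penot [4], and Ito and Kunisch [5]. Bertsekas and Tseng [6] used a related condition to show that nested closed subsets of $\mathbb R^n$ have a common point.

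The proof in [1] extends the regularization method of [5]. It first characterizes lower semicontinuity and coercivity through the Gerstewitz scalarization function and derives a coercive existence theorem. It then solves a sequence of penalized problems and lets the penalty vanish. We know of no other proof of the full theorem. The later set-valued result of Fakhar, Hajisharifi and Soltani [7, Theorem 5.2] also relies on scalarization. It does not contain the theorem of [1], since its strict asymptotic inequality fails for constant functions on $\mathbb R$.

Our approach is to slide the ordering cone along an interior direction and to pick a point of least norm in each of the resulting nonempty colevel sets. The asymptotic condition keeps these points bounded, and a limit of them is a solution. The ingredients have precedents. Points of least norm are used in this way in [6], inequality (4) below is the usual estimate of this theory and appears in [1], and sliding a cone is the geometric idea behind the Gerstewitz function. Our contribution is to show that these ingredients alone prove the whole vector theorem, with one hypothesis fewer.

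Section 2 describes the problem and the theorem of [1]. Section 3 contains two elementary lemmas. In Section 4, we prove the theorem, compare the two proofs and draw some consequences. Section 5 concludes the note.

## 2 Preliminaries

Let $(X,\|\cdot\|)$ be a real normed space with closed unit ball $\mathbb B$, and let $\sigma$ be a Hausdorff vector topology on $X$ coarser than the norm topology. Let $Y$ be a real Hausdorff locally convex space and $P\subset Y$ a convex cone that is solid ($\operatorname{int}P\ne\emptyset$) and proper ($P\neq Y$). Then $0\notin\operatorname{int}P$ and $P+\operatorname{int}P\subset\operatorname{int}P$.

Put $\overline Y:=Y\cup\{+\infty_P\}$, where $+\infty_P+y=+\infty_P$ for all $y\in Y$. For $y,z\in\overline Y$, write

$$
\begin{aligned}
y\le z&\iff z\in(y+P)\cup\{+\infty_P\},\\
y\prec z&\iff y\in Y\ \text{ and }\ z\in(y+\operatorname{int}P)\cup\{+\infty_P\}.
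\end{aligned}
$$

Both relations are invariant under translations by elements of $Y$, and $y\prec z\le w$ implies $y\prec w$.

Throughout, $F:X\to\overline Y$ is proper, that is, $\operatorname{dom}F:=F^{-1}(Y)\neq\emptyset$. Constraints are included by letting $F=+\infty_P$ at infeasible points. A point $\bar x$ is a *weak efficient solution*, written $\bar x\in\mathrm{WE}(F,X)$, if no $x\in X$ satisfies $F(x)\prec F(\bar x)$. The *colevel set* of $F$ at $y\in Y$ is

$$\operatorname{colev}_yF:=\{x\in X: y\not\prec F(x)\}\subset\operatorname{dom}F.$$

By these definitions,

$$\mathrm{WE}(F,X)=\bigcap_{x\in\operatorname{dom}F}\operatorname{colev}_{F(x)}F.\tag{1}$$

The following notions and assumptions come from [1].

**Definition 2.1** The function $F$ is called

(a) *sequentially $\sigma$-lsc* if all its colevel sets are sequentially $\sigma$-closed;

(b) *weak sequentially $\sigma$-lsc* if, for some $q\in\operatorname{int}P$, all the sets $\operatorname{colev}_{tq}F$, $t\in\mathbb R$, are sequentially $\sigma$-closed;

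(c) *zero-coercive* if, for each $y\in Y$, one has $y\prec F(x)$ whenever $\|x\|$ is large enough, that is, if all its colevel sets are bounded.

Clearly (a) implies (b).

**Assumption $(\mathrm H_\sigma)$:** *$\mathbb B$ is sequentially $\sigma$-compact.*

**Assumption (A):** *If a sequence $(x^k)$ lies in a colevel set of $F$, $\|x^k\|\to+\infty$ and $x^k/\|x^k\|\xrightarrow{\sigma}v$, then*

*(i) $x^k/\|x^k\|\to v$ in norm;*

*(ii) there are $r_k\in(0,\|x^k\|)$ such that $F(x^k-r_kv)\le F(x^k)$ for all large $k$.*

In the terminology of [1], "$(F(x^k))$ is bounded from above" means exactly that $(x^k)$ lies in a colevel set.

Theorem 5.3 of [1] asserts that $\mathrm{WE}(F,X)$ is nonempty and sequentially $\sigma$-closed if $F$ is sequentially $\sigma$-lsc and $(\mathrm H_\sigma)$, (A) and the following assumption hold.

**Assumption (R):** *For some $q\in\operatorname{int}P$ and some increasing $\rho:\mathbb R_+\to\mathbb R_+$ with $\rho(\|\cdot\|)$ sequentially $\sigma$-lsc, the function $F+\varepsilon\rho(\|\cdot\|)q$ is zero-coercive for every $\varepsilon>0$.*

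We shall not need (R).

## 3 Colevel sets and points of least norm

For a fixed $q\in\operatorname{int}P$, write $C_t:=\operatorname{colev}_{tq}F$, $t\in\mathbb R$. For each $y\in Y$, the points $q\pm y/t$ lie in $\operatorname{int}P$ when $t$ is large. Hence

$$-tq\prec y\prec tq\quad\text{for all large }t.\tag{2}$$

**Lemma 3.1** *(a) If $x\in\operatorname{dom}F$, then $x\in C_t\setminus C_{-t}$ for all large $t$.*

*(b) If $x\in C_t$, $s\in\mathbb R$ and $F(z)+sq\le F(x)$, then $z\in C_{t-s}$. In particular, the sets $C_t$ increase with $t$.*

*Proof* (a) Apply (2) to $y=F(x)$. The relations $F(x)\prec tq$ and $tq\prec F(x)$ exclude each other because $0\notin\operatorname{int}P$.

(b) If $z\notin C_{t-s}$, then $tq\prec F(z)+sq\le F(x)$, so $x\notin C_t$. For the last assertion, take $z=x$ and $s\le0$. □

**Lemma 3.2** *Under $(\mathrm H_\sigma)$, every nonempty sequentially $\sigma$-closed set $S\subset X$ has a point of least norm.*

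*Proof* Choose $z^k\in S$ with $\|z^k\|\to d:=\inf_{z\in S}\|z\|$, and write $z^k=\|z^k\|u^k$ with $u^k\in\mathbb B$. Along a subsequence, $u^k\xrightarrow{\sigma}u\in\mathbb B$, and so $z^k\xrightarrow{\sigma}du$. Thus $du\in S$ and $\|du\|\le d$. □

## 4 Noncoercive and coercive existence results

The next theorem contains [1, Theorem 5.3].

**Theorem 4.1** *Suppose that $(\mathrm H_\sigma)$ and (A) hold and that $F$ is weak sequentially $\sigma$-lsc. Then $\mathrm{WE}(F,X)$ is nonempty. If $F$ is sequentially $\sigma$-lsc, then $\mathrm{WE}(F,X)$ is also sequentially $\sigma$-closed.*

*Proof* Fix $q\in\operatorname{int}P$ such that all the sets $C_t$ are sequentially $\sigma$-closed. Since $F$ is proper, Lemma 3.1(a) gives

$$\tau:=\inf\{t\in\mathbb R: C_t\ne\emptyset\}\in[-\infty,+\infty).\tag{3}$$

Let $(t_k)$ decrease strictly to $\tau$. The sets $C_{t_k}$ are nonempty and decreasing, and by Lemma 3.2 each has a point $x^k$ of least norm. The numbers $d_k:=\|x^k\|$ are therefore nondecreasing, with a limit $d\le+\infty$. Write $x^k=d_ku^k$ with $u^k\in\mathbb B$. After passing to a subsequence, $u^k\xrightarrow{\sigma}v$ for some $v$.

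*We claim that $d$ is finite.* Otherwise, after discarding any zero terms, we can apply (A) to $(x^k)\subset C_{t_1}$. For a large $k$, it gives $\|u^k-v\|<1$ and $F(x^k-r_kv)\le F(x^k)$ with $0<r_k<d_k$. Then $x^k-r_kv\in C_{t_k}$ by Lemma 3.1(b) with $s=0$, whereas

$$\|x^k-r_kv\|=\|(d_k-r_k)u^k+r_k(u^k-v)\|<(d_k-r_k)+r_k=d_k.\tag{4}$$

This contradicts the choice of $x^k$.

*We claim that $\bar x:=dv$ is a weak efficient solution.* We have $x^k\xrightarrow{\sigma}\bar x$, and each $C_t$ with $t>\tau$ contains a tail of $(x^k)$. Hence $\bar x\in C_t$ for all $t>\tau$. In particular $\bar x\in\operatorname{dom}F$, and $\tau$ is finite by Lemma 3.1(a). Suppose that $F(x)\prec F(\bar x)$ for some $x$. As $\operatorname{int}P$ is open, $F(x)+2\delta q\le F(\bar x)$ for some $\delta>0$. Since $\bar x\in C_{\tau+\delta}$, Lemma 3.1(b) gives $x\in C_{\tau-\delta}$, contrary to (3).

The closedness assertion follows from (1). □

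**Remark 4.1** The proof in [1] rests on properties of the Gerstewitz function (Proposition 2.1 and Lemma 4.2 there), on scalar characterizations of semicontinuity and coercivity (Lemma 3.1 and Theorem 4.1 there), and on a coercive existence theorem (Theorem 5.2 there). None of these is used above.

The three computations with the penalty term also disappear:

- The values $F(x^k)$ need no estimate, because the sets $C_{t_k}$ are nested.
- No penalty has to be cancelled in order to compare norms, because $x^k$ has least norm by definition.
- No penalty has to be removed in the limit, because $x^k$ already lies in a colevel set of $F$ itself.

Assumption (R) and the coercive result [1, Theorem 5.2], both inputs of the original proof, now become consequences.

**Corollary 4.1** *Suppose that $(\mathrm H_\sigma)$ holds and that $F$ is weak sequentially $\sigma$-lsc.*

*(a) If (A) holds, then (R) holds with $\rho(t)=t$.*

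*(b) If $F$ is zero-coercive, then $\mathrm{WE}(F,X)$ is nonempty and bounded.*

*Proof* (a) Closed balls are sequentially $\sigma$-compact and $\sigma$ is Hausdorff, so the norm is sequentially $\sigma$-lsc. Take $q$ and $\tau\in\mathbb R$ from the preceding proof. As $C_{\tau-1}=\emptyset$, we have $(\tau-1)q\prec F(x)$ for all $x$. Given $y\in Y$ and $\varepsilon>0$, it follows from (2) that

$$y\prec(\tau-1+\varepsilon\|x\|)q\le F(x)+\varepsilon\|x\|q$$

whenever $\|x\|$ is large enough.

(b) The colevel sets are bounded, so (A) holds vacuously. Apply Theorem 4.1 and (1). □

Under the stronger semicontinuity hypothesis, every nonzero positive linear scalarization has a minimizer, even though $F$ need not be convex.

**Corollary 4.2** *Suppose that $(\mathrm H_\sigma)$ and (A) hold and that $F$ is sequentially $\sigma$-lsc. Let $\xi$ be a nonzero continuous linear functional on $Y$ that is nonnegative on $P$, and put $\xi(+\infty_P):=+\infty$. Then $g:=\xi\circ F$ attains its minimum on $X$.*

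*Proof* The functional $\xi$ is positive on $\operatorname{int}P$, since otherwise it would be nonnegative on a neighborhood of $0$ and hence vanish. Choose $q\in\operatorname{int}P$ with $\xi(q)=1$. For $t\in\mathbb R$,

$$\{x\in X:g(x)\le t\}=\bigcap_{y\in Y,\ \xi(y)=t}\operatorname{colev}_yF.\tag{5}$$

Indeed, both sides lie in $\operatorname{dom}F$, so let $x\in\operatorname{dom}F$. If $y\prec F(x)$ and $\xi(y)=t$, then $g(x)>t$. Conversely, if $g(x)>t$, then $y:=F(x)-(g(x)-t)q$ satisfies $y\prec F(x)$ and $\xi(y)=t$.

The sets in (5) are the colevel sets of $g$ for the cone $\mathbb R_+\subset\mathbb R$. Each is sequentially $\sigma$-closed and lies in a colevel set of $F$. Since $\xi$ preserves $\le$, the function $g$ inherits (A). Theorem 4.1 now gives a weak efficient solution for $g$, which is a minimizer. □

The following example shows that the existence assertion of Theorem 4.1 covers more functions than [1, Theorem 5.3]. It also shows that weak sequential $\sigma$-lower semicontinuity does not suffice for closedness.

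**Example 4.1** Take $X=\mathbb R$ with its usual topology, $Y=\mathbb R^2$, $P=\mathbb R^2_+$, $q=(1,1)$ and

$$F(x)=\begin{cases}(1,3),&x=0,\\ (1,1),&0<|x|<1,\\ (0,2),&|x|\ge1.\end{cases}$$

The set $C_t$ is empty for $t<0$, equals $\{x:|x|\ge1\}$ for $0\le t<1$, and equals $\mathbb R$ for $t\ge1$. Thus $F$ is weak sequentially $\sigma$-lsc. Assumption $(\mathrm H_\sigma)$ is clear and (A) holds with $r_k=|x^k|/2$, so Theorem 4.1 applies. Comparing the three values of $F$ gives $\mathrm{WE}(F,X)=\mathbb R\setminus\{0\}$. This set is neither closed nor bounded, so by (1) the function $F$ is neither sequentially $\sigma$-lsc nor zero-coercive.

## 5 Conclusions

The noncoercive existence theorem of [1] follows from a single sequence of points of least norm in nested colevel sets. Under $(\mathrm H_\sigma)$ and (A), sequential closedness of the colevel sets along one interior direction already yields a weak efficient solution, and it makes the regularization hypothesis automatic. When all colevel sets are sequentially closed, so is the solution set, and every nonzero positive linear scalarization attains its minimum.

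## References

Results of [1] are numbered as in the authors' manuscript.

1. Gutiérrez, C., López, R.: On the existence of weak efficient solutions of nonconvex vector optimization problems. J. Optim. Theory Appl. **185**(3), 880–902 (2020)
2. Baiocchi, C., Buttazzo, G., Gastaldi, F., Tomarelli, F.: General existence theorems for unilateral problems in continuum mechanics. Arch. Rational Mech. Anal. **100**(2), 149–189 (1988)
3. Auslender, A.: Noncoercive optimization problems. Math. Oper. Res. **21**(4), 769–782 (1996)
4. Penot, J.-P.: Noncoercive problems and asymptotic conditions. Asymptot. Anal. **49**(3–4), 205–215 (2006)
5. Ito, K., Kunisch, K.: A note on the existence of nonsmooth nonconvex optimization problems. J. Optim. Theory Appl. **163**(3), 697–706 (2014)
6. Bertsekas, D.P., Tseng, P.: Set intersection theorems and existence of optimal solutions. Math. Program. **110**, 287–314 (2007)
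7. Fakhar, F., Hajisharifi, H.R., Soltani, Z.: Existence of weak efficient solutions of set-valued optimization problems. arXiv:2311.07927 (2023)
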